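# Sharp Delay Bounds for Cache-Aided Relay Networks with Uncoded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N$ files feeds $K_1\ge2$ relays, and each relay feeds $K_2$ users. Relays and users cache $M_1$ and $M_2$ files, respectively, and the two layers transmit concurrently. Wang, Wu, Cao and Chen showed that $M_1=(K_1-1)N/K_1$ already gives the delay of relays that hold the whole library. We prove that the exact threshold is $Nk/(2k+1)$, where $k=\lfloor K_1/2\rfloor$. This holds when placement is uncoded, $N\ge K_1K_2$, and $t=K_2M_2/N$ is an integer below $K_2$. Under the same assumptions and for $t\ge1$, we determine the excess delay below the threshold up to absolute constants.

For two relays, uncoded placement and $N\ge2K_2$, we determine the optimal delay exactly, as a linear program, once $K_2$ exceeds an explicit function of the cache fractions. At fixed positive cache fractions below the threshold and integer $t$, the excess delay drops from order $1/K_2$ to order $1/K_2^2$, and for two relays we find its leading coefficient. The tools are a new placement and a lower bound that couples the rates of the two layers.

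**Index Terms:** Coded caching, relay network, delay, uncoded placement.

## I. Introduction

Coded caching, due to Maddah-Ali and Niesen [1], [2], arranges the contents of caches so that one transmission serves users with different requests. On a single shared link, the optimal rate is known under uncoded placement [3], [4]. Without that restriction it is known within a factor of $2.00884$ [5].

Less is known for two layers of caches. Karamchandani et al. [6] introduced the model, approximated its rate region within multiplicative and additive gaps, and conjectured some tension between the layers. The gaps were reduced in [7]. Wang, Wu, Cao and Chen [8] studied the delay when the server and the relays transmit concurrently. They gave centralized and decentralized schemes, with a stated gap of 24 in one regime, and found that relay memory stops helping before it reaches $N$. Their thresholds are $(K_1-1)N/K_1$ for centralized placement and $0.382N$ for decentralized placement with two relays. Neither comes with a converse.

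Kong, Wu and Cheng [9] minimized the server rate under uncoded placement at certain memory pairs. Tension between the layers was studied in [10] for one relay with two users, and coded placement in [11]. The first layer alone is related to caching with shared caches [12], and with shared and private caches [13].

We study the delay problem of [8] for a given finite number of relays. Our contributions are the following. The optimality claims assume uncoded placement and $N\ge K_1K_2$, and they allow arbitrary delivery.

- We propose *ladder schemes*, in which different bits are stored by different numbers of users under a relay. A bit stored by more than $s$ of these users can be added, at no cost to them, to a multicast that serves $s+1$ of them.
- We prove a lower bound that ties the server rate to the relay rate. It gives the exact relay-cache threshold for all $K_1\ge2$ and all $K_2$ when $t=K_2M_2/N$ is an integer below $K_2$.
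- For integer $1\le t<K_2$ and every $M_1$, we determine the delay *in excess of* the full-library delay up to absolute constants.
- For two relays, we show that the ladder scheme is exactly optimal when $K_2$ is large enough in terms of $M_1/N$ and $M_2/N$.

Sections II and III give the model and the earlier schemes. Section IV contains two examples, and Section V states the results. The schemes are constructed in Section VI and the lower bound is proved in Section VII. Section VIII concludes. The optimality statements are derived in the appendices.

## II. Problem Definition

The library consists of $N$ independent uniform files of $F$ bits. There are $K_1\ge2$ relays, and *group* $i$ consists of the $K_2$ users attached to relay $i$. Before the demands are known, each relay stores $M_1F$ bits and each user stores $M_2F$ bits, where $M_1,M_2\in[0,N]$. The placement is *uncoded* if every cache is a subset of the library's bits.

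Given the demands, the server sends a message $X$ of $R_1F$ bits to all relays. Relay $i$ sends its group a message $Y_i$ of $R_2F$ bits, computed from $X$ and its cache. Each user decodes from $Y_i$ and its own cache. The pair $(R_1,R_2)$ is achievable if the error probability tends to zero for all demands as $F\to\infty$.

As in [8], delivery may use several slots. A slot lasts as long as its longest transmission, and the delay is the total duration divided by $F$. The delay is at least $\max\{R_1,R_2\}$. Conversely, we can cut the files into $J$ blocks and let the relays run one block behind the server, which gives delay at most $(1+1/J)\max\{R_1,R_2\}$.

**Definition 1.** The optimal delay $T^*$ is the infimum of $\max\{R_1,R_2\}$ over achievable pairs. The same infimum under uncoded placement is $T_u^*$.

We write $[x]^+=\max\{x,0\}$ and
$$n=K_2,\qquad m_i=\frac{M_i}{N},\qquad t=nm_2,\qquad r_s=\frac{n-s}{s+1}\quad(s=0,\dots,n).$$

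## III. Preliminary: Product and Pipeline-Forward Schemes

Let $r_c(x,K)$ be the piecewise-linear convex function with $r_c(j/K,K)=(K-j)/(j+1)$ for $j=0,\dots,K$. For $K=K_1$ it is the maximum of the lines
$$L_k(x)=\frac{2K_1-k+1}{k+1}-\frac{K_1(K_1+1)}{k(k+1)}\,x,\qquad k=1,\dots,K_1.$$
If $M_1=N\ge K_2$, only the second layer matters, and [3], [4] give $T_u^*=T_0$, where
$$T_0=r_c(m_2,n).$$
We call $T_u^*-T_0$ the *excess delay*.

The centralized scheme of [8] shares memory between two components.

- *Product scheme.* The placement of [1] is applied independently in the two layers. The rates are $R_1=r_c(m_1,K_1)T_0$ and $R_2=T_0$; see also [9, Theorem 3].
- *Pipeline-forward scheme.* The server applies [1] to all $K_1n$ users and the relays forward its message. The delay is $r_c(m_2,K_1n)$.

With user memory divided in proportion to file size, as chosen in [8], Theorem 1 of that paper gives the delay
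$$\alpha T_0\big(r_c(x,K_1)+x\big)+(1-\alpha)\,r_c(m_2,K_1n),\qquad x=\min\{m_1/\alpha,1\},\tag{1}$$
for $0<\alpha\le1$. The factor $r_c(x,K_1)+x$ is at least 1, and it exceeds 1 when $x<(K_1-1)/K_1$. For fixed $m_2\in(0,1)$, we have $r_c(m_2,K_1n)=T_0+\Theta(1/n)$. Hence (1) is $T_0+\Omega(1/n)$ for every fixed $m_1<(K_1-1)/K_1$.

## IV. Motivations and Examples

**Example 1 (A fast relay constrains the server).** Let $K_1=K_2=2$, $N=4$, $M_1=0$ and $M_2=2$, so that $T_0=1/2$. Suppose each bit is stored by exactly one user in each group, the demands are distinct, and $R_2=1/2$.

A user's missing half-file then accounts for its relay's whole message. The message is therefore determined by that user's cache and requested file. The two users of a group have no cached bit in common, so the message cannot involve the other group's files. The two relay messages are thus independent, and $R_1\ge1$. By contrast, pipeline forwarding has $R_1=R_2=2/3$.

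**Example 2 (A ladder).** Let $K_1=2$, $K_2=3$ and $m_1=m_2=1/5$, so that $T_0=9/5$. Let $u,u'$ denote users of group 1 and $w,w'$ users of group 2. Split each file into 15 packets:

- three packets indexed by the pairs $\{w,w'\}$, stored only by relay 2;
- nine packets indexed by $(u,w)$, stored only by users $u$ and $w$;
- three packets indexed by the pairs $\{u,u'\}$, stored only by relay 1.

Write $W^u$ for the file requested by $u$. The server sends the nine symbols
$$W^{u}_{\{w,w'\}}\oplus W^{w}_{(u,w')}\oplus W^{w'}_{(u,w)}$$
and the nine symbols obtained by exchanging the groups.

In the displayed symbol, relay 2 removes the first term and serves $w$ and $w'$. Relay 1 forwards the symbol unchanged, and user $u$ removes the last two terms. Each relay also sends nine packets from its own cache. Thus $R_1=18/15$ and $R_2=27/15=T_0$. The full-library delay is reached with $m_1=1/5$, whereas (1) needs $m_1=1/2$.

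With two users per group, this pattern is an instance of [9, Theorem 2]. There a relay stands in for all of its users, while here it stands in for only two of three.

## V. Main Results

**Definition 2.** A *profile* is a family of nonnegative numbers $(p_s,q_s)_{s=0}^n$ with
$$\sum_s p_s=1-m_1,\qquad \sum_s q_s=m_1,\qquad \sum_s s(p_s+q_s)=t.$$
For a profile, put
$$\rho=\sum_s(p_s+q_s)r_s,\qquad P_s=\sum_{j\ge s}p_jr_j,\qquad B=\max_{0\le s\le n}(P_s+\Lambda_s),$$
where
$$\Lambda_s=\min\Big\{\sum_j w_jr_j:\ 0\le w_j\le p_j,\ \ \sum_jw_j\ge\sum_{j\le s}p_j-m_1\Big\}.$$

Here $q_s$ is the fraction of the library stored by a relay and by exactly $s$ of its users. Likewise, $p_s$ is the fraction stored by exactly $s$ of its users but not by the relay. By convexity, $\rho\ge T_0$.

**Theorem 1 (Upper Bound for Any Number of Relays).** For $m_1>0$ and every profile,
$$T_u^*\le\max\Big\{\rho,\ \max_s\frac{P_s}{m_1+\sum_{j>s}p_j}\Big\}.$$

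*Proof.* The groups follow the profile independently. See Section VI-B. ∎

**Theorem 2 (Upper Bound for Two Relays).** For $K_1=2$,
$$T_u^*\le T_{\rm Lad}:=\min_{\text{profiles}}\max\{B,\rho\}.$$

*Proof.* The two groups follow the profile in opposite directions along each file. The server adds their multicast streams with a time offset. See Section VI-C. ∎

With one vector $w$ for each $s$, $T_{\rm Lad}$ is a linear program in $O(n^2)$ variables. In particular, $B$ is a convex function of the profile.

For $m_1<1$, let $\bar r=P_0/(1-m_1)$. Since $r_j$ decreases in $j$, we have $P_s\le\bar r\sum_{j\ge s}p_j$. Taking $w$ proportional to $p$ gives $\Lambda_s\le\bar r\,[\sum_{j\le s}p_j-m_1]^+$. We will use two consequences:
$$T_u^*\le\max\{\rho,\bar r\}\quad\text{if }\max_sp_s\le m_1,\tag{2}$$
$$B\le\bar r\,\max\{1-m_1,\ 1-2m_1+\max_sp_s\}.\tag{3}$$

**Theorem 3 (Threshold of the Relay Cache).** Let $k=\lfloor K_1/2\rfloor$ and $\tau=k/(2k+1)$.

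(a) For all $N$, $K_2$ and $M_2$, if $m_1\ge\tau$, then $T^*$ and $T_u^*$ equal their respective values at $M_1=N$.

(b) Let $N\ge K_1K_2$ and $t\in\{0,\dots,n-1\}$. Under uncoded placement, the least server rate compatible with $R_2=T_0$ is $r_c(m_1,K_1)T_0$. Moreover, $T_u^*=T_0$ if and only if $m_1\ge\tau$.

(c) Let $M_2=0$ and $N\ge(K_1+1)K_2$. Even with coded placement, $T^*$ equals its value at $M_1=N$ only if $M_1\ge\tau\big(N-(K_1+1)K_2\big)$.

*Proof.* See Appendix A. ∎

Part (a) needs only the product construction of [8], [9] and pipelining. The case $t=0$ of (b) also follows from [12], and (c) is deduced from [5]. The main new statement is necessity in (b) for $t\ge1$.

For two relays, $\tau=1/3$. This compares with $1/2$ for the centralized scheme of [8], and with $0.382$ for its decentralized scheme, which saturates at the decentralized rate. As $K_1$ grows, $\tau$ stays below $1/2$, while $(K_1-1)/K_1$ tends to 1. Example 2 shows that (b) can fail for noninteger $t$.

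**Theorem 4 (Lower Bound Coupling the Layers).** Let $N\ge K_1K_2$, and let $(R_1,R_2)$ be achievable with uncoded placement. Then there are a profile and numbers $e_0=0$ and $e_1,\dots,e_n\ge0$ such that, for all $0\le s\le n$ and $1\le k\le K_1$,
$$R_2\ge\rho+\sum_{j=1}^n\frac{e_j}{j},\tag{4}$$
$$R_1+e_s\ge P_s+\Lambda_s,\tag{5}$$
$$R_1+L_k(0)\,e_s\ge r_s\,L_k(1-p_s).\tag{6}$$

*Proof.* The numbers $e_s$ measure how far the relays are from the best multicast gain that their users' caches allow. See Section VII. ∎

By compactness, the conclusion survives limits of rate pairs. It therefore applies with $R_1=R_2=T_u^*$. Comparing it with the upper bounds gives the last two theorems.

**Theorem 5 (Excess Delay).** Let $N\ge K_1K_2$ and $t\in\{1,\dots,n-1\}$. Put
$$v=\frac{(t+1)(n-t)}{n+1},\qquad G=\frac{T_0}{t+1}\cdot\frac{[\tau-m_1]^+}{1+vm_1^2}.$$
Then, for all $K_1\ge2$ and all $M_1$,
$$G/2048\ \le\ T_u^*-T_0\ \le\ 42\,G.$$

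*Proof.* See Appendix B. The constants are not optimized. ∎

**Theorem 6 (Optimal Delay for Two Relays).** Let $K_1=2$ and $N\ge2K_2$.

(a) If $K_2\,m_1^3m_2^2(1-m_2)\ge1$, then $T_u^*=T_{\rm Lad}$. Here $t$ need not be an integer.

(b) For all $K_2$, $M_1$ and $M_2$, we have $T_u^*=T_0$ if and only if $T_{\rm Lad}=T_0$.

(c) Fix $m_1,m_2\in(0,1)$, and let $K_2\to\infty$ through values for which $t$ is an integer. Then
$$T_u^*=T_0+\frac{V(m_1)}{m_2^3K_2^2}+O(K_2^{-3}),\qquad V(x)=\sum_{b\ge1}(2b-1)\big[1-(4b-1)x\big]^+.$$

*Proof.* See Appendix C. ∎

For example, $V(x)=1-3x$ on $[1/7,1/3]$. For any $K_1\ge2$, fixed $0<m_1<\tau$, fixed $0<m_2<1$ and integer $t$, Theorem 5 shows that the optimal excess is $\Theta(K_2^{-2})$. The excess in (1) is $\Omega(K_2^{-1})$.

## VI. Proof of Theorems 1 and 2

### A. Ladder Placement and Merged Multicasts

All files are cut in the same way into *segments*. Lengths are normalized by $F$, and rounding costs $o(1)$.

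In each group $i$, a segment has a *state*. The state consists of a multiplicity $s_i$ and a flag saying whether relay $i$ stores the segment. The segment is divided evenly among all tuples $(\mathcal T_1,\dots,\mathcal T_{K_1})$, where $\mathcal T_i$ is a set of $s_i$ users of group $i$. The users in $\mathcal T_i$ store the corresponding piece. A segment can be cut further into segments with the same states.

The *height* of a segment in group $i$ is $\infty$ if relay $i$ stores it, and $s_i$ otherwise. Its *load* in group $i$ is its length times $r_{s_i}$. When the height is infinite, relay $i$ delivers the segment by the scheme of [1], at this load and without the server. Segments of height $n$ need no delivery.

**Lemma 1.** Let $I$ be a set of groups. For each $i\in I$, let $\sigma_i$ be a segment of height $s_i<n$ in group $i$, and of height at least $s_j+1$ in every other group $j\in I$. Suppose each $\sigma_i$ has load $\lambda$ in group $i$. Then, for every $i\in I$, all users of group $i$ can recover segment $\sigma_i$ of their requested files. This takes one server message of length $\lambda$ and one message of length $\lambda$ from each relay in $I$.

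*Proof.* Consider the tuples $(\mathcal S_j)_{j\in I}$, where $\mathcal S_j$ is a set of $s_j+1$ users of group $j$. Take a user $u$ of group $i$ and a piece $(\mathcal T_1,\dots,\mathcal T_{K_1})$ of $\sigma_i$ that it lacks. Divide this piece of its requested file evenly among the tuples that satisfy:

- $\mathcal S_i=\mathcal T_i\cup\{u\}$;
- $\mathcal S_j\subseteq\mathcal T_j$ for each $j\in I\setminus\{i\}$ in which $\sigma_i$ has finite height.

By symmetry, every tuple with $u\in\mathcal S_i$ receives the same amount for $u$. Since $n\binom{n-1}{s}=(s+1)\binom n{s+1}$, this amount is $\lambda/\prod_{j\in I}\binom n{s_j+1}$.

For each tuple, the server sends the XOR of the contributions of all its users. The total length is $\lambda$. Relay $i$ removes the summands that it stores and forwards the result. Each $u\in\mathcal S_i$ stores every remaining summand except its own, so it decodes. ∎

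Suppose each group's states follow the profile, and each segment is delivered once to each group. Then $R_2=\rho$, and it remains to bound the server rate.

### B. Independent Ladders

Let $R=\max_sP_s/(m_1+\sum_{j>s}p_j)$. If $R=0$, the server is not needed. Otherwise define a distribution of *labels* on $\{0,\dots,n\}$ by
$$\alpha_{s+1}=p_sr_s/R\quad(0\le s<n),\qquad \alpha_0=1-P_0/R\ge0.$$
For every $s$,
$$\Pr(\text{label}>s)=P_s/R\le m_1+\sum_{j>s}p_j=\Pr(\text{height}>s).$$
So a state and a label can be coupled with the label never exceeding the height. Take $K_1$ independent copies of this coupling. Create one segment for each outcome, with length equal to its probability.

Fix a nonzero label vector $(a_1,\dots,a_{K_1})$, and let $I=\{i:a_i>0\}$. For $i\in I$, collect the segments that have height $a_i-1$ in group $i$ and label $a_j$ in every group $j\ne i$. Their total load in group $i$ is
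$$p_{a_i-1}r_{a_i-1}\prod_{j\ne i}\alpha_{a_j}=R\prod_j\alpha_{a_j},$$
which does not depend on $i$. Cut these collections into segments of matching loads and apply Lemma 1.

Every segment of height below $n$ in group $i$ is delivered to that group exactly once. Summing over label vectors gives $R_1\le R$, which proves Theorem 1.

### C. Opposite Ladders for Two Relays

Identify a file with $[0,1]$. Arrange the states of group 1 according to the profile, in order of nondecreasing height. Give group 2 at position $z$ the state that group 1 has at $1-z$.

Let *stream* $i$ run through the segments of finite height in group $i$, in increasing order of $z$, spending on each a time equal to its load. Both streams have length $P_0\le B$. Schedule stream 2 during $[0,P_0]$ and stream 1 during $[B-P_0,B]$.

Stream 1 starts on height $s$ at time $B-P_s$. The positions of height at most $s$ in group 1 form the interval $[0,\sum_{j\le s}p_j]$. Starting from $z=0$, group 2 first has infinite height for a length $m_1$, and then finite heights in decreasing order, hence in increasing order of $r_j$. So stream 2 finishes this interval at time $\Lambda_s$, and $\Lambda_s\le B-P_s$.

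Thus, while stream 1 is at height $s$, any segment being sent by stream 2 has height at least $s+1$ in group 1. The construction is unchanged if we reverse position and time and exchange the groups. The same condition therefore holds with the groups exchanged.

Cut $[0,B]$ at the finitely many times when a stream starts, stops or changes segment. Lemma 1 applies to the active streams on each resulting interval. Hence $R_1\le B$, which proves Theorem 2.

## VII. Proof of Theorem 4

Take a sequence of codes with $F\to\infty$ and vanishing error probability. Adding bits to a cache does not invalidate a code, so we assume all caches are full. We suppress the $o(1)$ terms from Fano's inequality; their number in each bound depends only on $K_1$ and $K_2$. All normalized quantities below are bounded, and at the end we pass to a subsequence on which they converge.

### A. A Submodular Inequality

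Fix distinct demands, and let $E$ be the set of the $NF$ bit positions. For a message $Y$ and a set $U\subseteq E$, put
$$g_Y(U)=H(Y\mid W_{E\setminus U})/F.$$
For $U'\subseteq U$,
$$g_Y(U)-g_Y(U')=I(Y;W_{U\setminus U'}\mid W_{E\setminus U})/F.\tag{7}$$
Since the bits are independent, $g_Y$ is nondecreasing and submodular, with $g_Y(\emptyset)=0$. Set functions of this kind are standard in index coding [14]. The next lemma uses the chain-rule proof of Shearer's inequality [15].

**Lemma 2.** Let $g$ be nondecreasing and submodular, with $g(\emptyset)=0$. Given $A_1,\dots,A_K\subseteq E$, let $h(\omega)$ count the sets that contain $\omega$. For $U\subseteq E$, put $U_c=\{\omega\in U:h(\omega)\le c\}$. Then
$$\sum_{j=1}^K\big[g(U_c)-g(U_c\setminus A_j)\big]\le\sum_{a=1}^c a\,\big[g(U_a)-g(U_{a-1})\big].$$

*Proof.* Add the elements of $U_c$ one at a time, in nondecreasing order of $h$. Let $y_\omega$ be the increase in $g$ when $\omega$ is added. Submodularity gives $g(U_c\setminus A_j)\ge\sum_{\omega\in U_c\setminus A_j}y_\omega$. The left side is therefore at most $\sum_{\omega\in U_c}h(\omega)y_\omega$, which equals the right side. ∎

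### B. The Second Layer

Fix a relay $i$, and let $Z_i$ be the set of positions it stores. For a user $u$ of group $i$, let $C_u$ be its stored positions. Let $D_u$ be the positions of its requested file outside $C_u$. The sets $D_u$ are disjoint, and we call their union $D^i$. By monotonicity, (7) and Fano's inequality, every $U\subseteq E$ satisfies
$$g_{Y_i}(U)-g_{Y_i}\big(U\setminus(C_u\cup D_u)\big)\ge g_{Y_i}(U\setminus C_u)-g_{Y_i}\big(U\setminus(C_u\cup D_u)\big)\ge\frac{|U\cap D_u|}{F}.$$

Let $a_i(\omega)$ count the users $u$ of group $i$ with $\omega\in C_u\cup D_u$. In this subsection, $U_c=\{\omega\in U:a_i(\omega)\le c\}$. Define
$$x_a(U)=g_{Y_i}(U_a)-g_{Y_i}(U_{a-1}),\qquad d^i_a(U)=\frac{|\{\omega\in U\cap D^i:a_i(\omega)=a\}|}{F}.$$
Apply the preceding bound to $U_c$, sum over the users, and use Lemma 2. This gives
$$\Gamma_c(U):=\sum_{a=1}^c\big[a\,x_a(U)-d_a^i(U)\big]\ge0\qquad\text{for all }U\text{ and }c.\tag{8}$$

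Set $e^i_s=\Gamma_s(E)/(s+1)$, so that $e^i_0=0$ and $e_s^i\ge0$. We have
$$x_a(U)=\frac{d_a^i(U)+\Gamma_a(U)-\Gamma_{a-1}(U)}{a}.\tag{9}$$
Summation by parts now yields
$$R_2\ge\sum_{a=1}^nx_a(E)\ge\sum_{a=1}^n\frac{d^i_a(E)}a+\sum_{s=1}^n\frac{e^i_s}{s}.\tag{10}$$

The next lemma carries this information to the server link. Let
$$A_s^i=Z_i\cup\{\omega:a_i(\omega)>s\}.$$

**Lemma 3.** For all $U\subseteq E$ and $0\le s\le n$,
$$g_X(U)-g_X(U\setminus A^i_s)\ge\sum_{a>s}\frac{d_a^i(U\setminus Z_i)}a-e_s^i.$$

*Proof.* The case $s=n$ is immediate, so let $s<n$. Replacing $U$ by $U\setminus Z_i$ cannot increase the left side and leaves the right side unchanged. We may thus assume $U\cap Z_i=\emptyset$, so that $U\setminus A_s^i=U_s$.

Given $W_{E\setminus U}$, the relay's cache is known and $Y_i$ is a function of $X$. Put $U'=U\cup E_s$. Data processing in (7), followed by submodularity, gives
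$$g_X(U)-g_X(U_s)\ge g_{Y_i}(U)-g_{Y_i}(U_s)\ge g_{Y_i}(U')-g_{Y_i}(E_s)=\sum_{a>s}x_a(U').$$
Insert (9) and sum by parts. For $a>s$, the term $\Gamma_a(U')$ has a positive coefficient and can be dropped by (8). The remaining term is $-\Gamma_s(U')/(s+1)$, which equals $-e_s^i$ because $U'_s=E_s$. Finally, $d_a^i(U')=d_a^i(U)$ for $a>s$. ∎

### C. Averaging over Demands

Let $s_i(\omega)$ be the number of users of group $i$ that store $\omega$. For a uniform position $\omega$ and a uniform relay $i$, define the profile
$$p_s=\Pr(s_i(\omega)=s,\ \omega\notin Z_i),\qquad q_s=\Pr(s_i(\omega)=s,\ \omega\in Z_i).$$
Choose the distinct demands uniformly at random, and let $e_s$ be the average of $e^i_s$ over demands and relays.

A position with $s_i(\omega)=j$ lies in $D^i$ with probability $(n-j)/N$. In that event $a_i(\omega)=j+1$, and $a_{i'}(\omega)=s_{i'}(\omega)$ for all $i'\ne i$. Its average contribution to $\sum_ad^i_a(E)/a$ is therefore $r_j/(NF)$. Averaging (10) proves (4).

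*Proof of (5).* Take relays $i\ne i'$. Apply Lemma 3 to relay $i$ with level $s$ and $U=E$. Then apply it to relay $i'$ with level $0$ and $U=E\setminus A_s^i$. Together these give
$$R_1+e_s^i\ge\sum_{a>s}\frac{d^i_a(E\setminus Z_i)}a+\sum_{a\ge1}\frac{d_a^{i'}\big(E\setminus(A_s^i\cup Z_{i'})\big)}a.$$
Average over demands and ordered pairs $(i,i')$. The first sum becomes $P_s$. The second becomes $\sum_jw_jr_j$, where
$$w_j=\Pr\big(\omega\notin Z_i,\ s_i(\omega)\le s,\ \omega\notin Z_{i'},\ s_{i'}(\omega)=j\big).$$
Here $0\le w_j\le p_j$ and $\sum_jw_j\ge\sum_{j\le s}p_j-m_1$. So the second sum is at least $\Lambda_s$.

*Proof of (6).* The case $s=n$ is trivial, so let $s<n$. Let $h(\omega)$ count the sets $A_s^1,\dots,A_s^{K_1}$ that contain $\omega$. Put $H_c=\{\omega:h(\omega)\le c\}$ and $z_a=g_X(H_a)-g_X(H_{a-1})\ge0$. Lemmas 2 and 3 give
$$\sum_{a=1}^ca\,z_a\ge\sum_i\frac{d^i_{s+1}(H_c\setminus Z_i)}{s+1}-\sum_ie^i_s.$$
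Let $\varphi(c)=\min\{1/c,\ L_k(0)/K_1\}$ for $1\le c\le K_1$, and let $\varphi(K_1+1)=0$. Multiply the inequality by $\varphi(c)-\varphi(c+1)\ge0$ and sum over $c$. The left side becomes $\sum_aa\varphi(a)z_a\le R_1$. On the right, each counted position receives weight $\varphi(h(\omega))$.

Let $Q(\omega)$ be the number of groups $i$ with $\omega\in Z_i$ or $s_i(\omega)\ne s$. Then $\mathbb EQ=K_1(1-p_s)$. A position can be counted for each of the other $K_1-Q(\omega)$ groups, and whenever it is counted, $h(\omega)\le Q(\omega)+1$. Averaging over demands gives
$$R_1+L_k(0)e_s\ge r_s\,\mathbb E\min\Big\{\frac{K_1-Q}{Q+1},\ L_k(0)\Big(1-\frac Q{K_1}\Big)\Big\}.$$
Both entries of the minimum are at least $L_k(Q/K_1)$. For the first, this is because $L_k\le r_c(\cdot,K_1)$. For the second, it is because $L_k(1)\le0$. Since $L_k$ is affine, (6) follows. This completes the proof of Theorem 4.

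## VIII. Conclusions

For uncoded placement and $N\ge K_1K_2$, we found the exact relay-cache threshold for integer $t<K_2$, and the order of the excess delay for integer $1\le t<K_2$. For two relays, we found the optimal delay itself under the condition of Theorem 6(a).

We have not shown that this condition can be removed, and we have not determined the exact delay below the threshold for three or more relays. Apart from Theorem 3(c), our lower bounds do not cover coded placement.

## Appendix A: Proof of Theorem 3

For $k=\lfloor K_1/2\rfloor$, substitution shows that $k-1\le K_1\tau\le k$ and $r_c(\tau,K_1)=L_k(\tau)=1$. The function $r_c(\cdot,K_1)$ is strictly decreasing.

*(a)* Take any single-layer code of rate $R$ for $K_2$ users with memory $M_2$. For an integer $0\le j\le K_1$, split each file evenly into parts indexed by the $j$-subsets $\mathcal Q$ of relays. The relays in $\mathcal Q$ store part $\mathcal Q$ of all files. Each group applies the single-layer placement to each part.

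Let $Y_{i,\mathcal Q}$ be the single-layer message for the demands of group $i$ on part $\mathcal Q$. Every relay in $\mathcal Q$ can compute it. For each $(j+1)$-set $\mathcal R$ of relays, the server sends $\bigoplus_{i\in\mathcal R}Y_{i,\mathcal R\setminus\{i\}}$. Relay $i$ thereby obtains all $Y_{i,\mathcal Q}$ and sends them to its users.

With memory sharing, this achieves $(R_1,R_2)=(r_c(m_1,K_1)R,\ R)$. For $m_1\ge\tau$, the delay is $R$. The optimal delay at $M_1=N$ is the infimum of such $R$, and less relay memory cannot reduce it. The placement is uncoded whenever the single-layer placement is.

*(b)* Achievability follows from the construction in (a). If $R_2=T_0=r_t$, then (4) and the strict convexity of $s\mapsto r_s$ force $p_t=1-m_1$ and $e_s=0$ for all $s$. Maximizing (6) over $k$ at $s=t$ gives $R_1\ge r_c(m_1,K_1)T_0$. Since $T_0>0$, this exceeds $T_0$ when $m_1<\tau$.

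*(c)* Here the delay at $M_1=N$ is $K_2$. Bundle the files into $N'=\lfloor N/K_2\rfloor>K_1$ bundles of $K_2$ files, and fix the contents of any leftover files. Let each group request a bundle. The users have no caches, so each relay can decode its group's bundle. The first layer is then a single-layer code with $K_1$ users, $N'$ files, memory $M=M_1/K_2$ and rate $R_1/K_2$. We may assume $M\le N'$, since otherwise the claim is clear.

By [5, Theorem 4], the rate of any such code is at least $L_k(0)$ minus one of the two quantities
$$\frac{K_1(K_1+1)}{k(k+1)}\cdot\frac M{N'},\qquad\frac{2K_1(K_1-k)}{k(k+1)}\cdot\frac M{N'-\beta},$$
where $1\le\beta\le K_1-k$. Since $2(K_1-k)\le K_1+1$, either case gives $R_1/K_2\ge L_k\big(M/(N'-K_1)\big)$. Delay $K_2$ therefore requires $M\ge\tau(N'-K_1)$, which implies the claim.

## Appendix B: Proof of Theorem 5

By Theorem 3, we may assume $m_1<\tau$. Note that $1/3\le\tau<1/2$ and $2/3\le v\le\min\{t+1,n-t\}$. Put
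$$\eta=(t+1)\,(T_u^*/T_0-1).$$
We must show that $\eta(1+vm_1^2)/(\tau-m_1)$ lies between $1/2048$ and $42$. We use the identity
$$r_s=r_j-\frac{n+1}{(j+1)^2}(s-j)+\frac{n+1}{(j+1)^2}\cdot\frac{(s-j)^2}{s+1},\tag{11}$$
in which $(n+1)/(j+1)^2=T_0/v$ when $j=t$.

### A. Upper Bound

Pipeline forwarding has delay at most $(n-t)/t$, so $\eta\le2$ for every $m_1$.

Let $\ell$ be an integer with $1\le\ell\le\min\{(t+1)/2,\ n-t\}$. At $m_1=1/(2\ell+2)$, take $q_t=m_1$ and $p_s=m_1$ for $|s-t|\le\ell$. Then $\rho\le\bar r$. By (2), (11) and monotonicity in $m_1$,
$$\eta\le2\ell^2/v\qquad\text{whenever }m_1\ge1/(2\ell+2).\tag{12}$$

*1) Case $1/4\le m_1<\tau$.* The value $\ell=1$ is always allowed. Memory sharing between $m_1=1/4$ and $m_1=\tau$ gives $\eta\le24(\tau-m_1)/v$. Since $1+vm_1^2\le7v/4$, the ratio is at most 42.

*2) Case $m_1<1/4$.* If $vm_1^2\ge1/4$, take $\ell=\lceil1/(2m_1)\rceil-1\ge2$. Then $2\ell\le\ell^2\le1/(4m_1^2)\le v$, so (12) applies and gives $\eta\le1/(2vm_1^2)$. If $vm_1^2<1/4$, use $\eta\le2$. Either way, $\eta(1+vm_1^2)\le5/2\le30(\tau-m_1)$.

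### B. Lower Bound

Apply Theorem 4 with $R_1=R_2=T_u^*$. Let $S$ have law $(p_s+q_s)_s$, so that $\mathbb ES=t$, and put
$$\sigma^2=(t+1)\,\mathbb E\frac{(S-t)^2}{S+1}.$$
By (11), $\rho=T_0\big(1+\sigma^2/((t+1)v)\big)$. Hence (4) gives
$$\sigma^2\le v\eta,\qquad\sum_{s\ge1}\frac{e_s}s\le\frac{T_0\eta}{t+1}.\tag{13}$$
If $|s-t|\ge b$, then $(s-t)^2/(s+1)\ge b^2/(t+1+b)$. Therefore
$$\Pr(|S-t|\ge b)\le\frac{t+1+b}{t+1}\cdot\frac{v\eta}{b^2}.\tag{14}$$

*1) A bound from (6).* Take $s=t$ and $k=\lfloor K_1/2\rfloor$. Then $L_k(0)\le3$, $L_k(\tau)=1$, and the slope of $L_k$ is at most $-3$. With $\pi=\Pr(S\ne t)$, we have $1-p_t\le m_1+\pi$. So (6) implies
$$\frac\eta{t+1}+\frac{3e_t}{T_0}\ge3(\tau-m_1-\pi),$$
the inequality being trivial if its right side is negative. By (13) and (14), $e_t/T_0\le t\eta/(t+1)$ and $\pi\le3v\eta/2$. Thus
$$\tau-m_1\le\eta+\tfrac32v\eta\le3v\eta.$$
In particular, $\eta>0$. For $m_1\ge1/20$, the required ratio is at least $m_1^2/3\ge1/1200$.

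*2) A bound from (5).* By (11), $r_j\ge T_0(1-[j-t]^+/v)$. By the Cauchy–Schwarz inequality,
$$\mathbb E[S-t]^+=\tfrac12\,\mathbb E|S-t|\le\sigma/2.$$
It follows that
$$P_s\ge T_0\Big(\sum_{j\ge s}p_j-\frac\sigma{2v}\Big),\qquad\Lambda_s\ge T_0\Big(\sum_{j\le s}p_j-m_1-\frac\sigma{2v}\Big).$$
Substituting in (5) gives
$$p_s\le2m_1+\frac\sigma v+\frac\eta{t+1}+\frac{e_s}{T_0}.$$
Let $b$ be an integer with $1\le b\le t+1$, and sum over $|s-t|<b$. By (13), the last two terms contribute at most $(t+3b-2)\eta/(t+1)\le4\eta$. Since $\sum_sp_s=1-m_1$,
$$\Pr(|S-t|\ge b)\ge1-(4b-1)m_1-2b\sqrt{\eta/v}-4\eta.\tag{15}$$

Now let $m_1<1/20$. If $\eta\ge1/400$, the claim holds. Otherwise take $b=\lceil2\sqrt{v\eta}\rceil$, which lies between 1 and $t+1$. The right side of (14) is then at most $1/2$. Using $b\le2\sqrt{v\eta}+1$ in (15), we obtain
$$\tfrac12\le8m_1\sqrt{v\eta}+4m_1+8\eta+2\sqrt{\eta/v}\le8m_1\sqrt{v\eta}+\tfrac38.$$
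Hence $\eta vm_1^2\ge1/4096\ge(\tau-m_1)/2048$, which completes the proof.

## Appendix C: Proof of Theorem 6

Write $T=T_u^*$. The profile from Theorem 4 satisfies $e_s\le n(T-\rho)$ by (4). Together with (5), this gives
$$\rho\le T,\qquad B+n\rho\le(n+1)T.\tag{16}$$

### A. Proof of (a)

We first construct a second profile whose values $B'$ and $\rho'$ satisfy
$$B'\le\rho',\qquad B'+n\rho'\le(n+1)T_0.\tag{17}$$
The hypothesis implies $n\ge7$, $t\ge4/m_1$ and $n-t\ge1/m_1$. Let $\ell=\lceil1/(2m_1)\rceil-1$, so that $\ell\le\min\{t/2,\ n-t\}$.

Let $S_0\in\{\lfloor t\rfloor,\lceil t\rceil\}$ have mean $t$. Let $\xi$ be independent of $S_0$ and uniform on $\{-\ell,\dots,\ell\}$. Then $0\le S_0+\xi\le n$. Set
$$q'_s=m_1\Pr(S_0=s),\qquad p'_s=(1-m_1)\Pr(S_0+\xi=s).$$
We have $p'_s\le(1-m_1)/(2\ell+1)\le m_1$. With $\bar r=\mathbb E\,r_{S_0+\xi}$, inequality (3) gives
$$B'\le(1-m_1)\bar r=\rho'-m_1T_0.$$
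This also holds for $m_1=1$, where $B'=0$.

Next, $\mathbb E\xi^2=\ell(\ell+1)/3\le1/(6m_1^2)$. Also $S_0+1\ge t$ and $S_0+\xi+1\ge t/2$. So (11) with $j=S_0$ gives
$$\rho'-T_0\le\bar r-T_0\le\frac{n+1}{3m_1^2t^3}.$$
Since $T_0\ge(n-t)/(t+1)$,
$$\frac{(n+1)(\rho'-T_0)}{m_1T_0}\le\frac{(1+1/n)^2(1+1/t)}{3\,n\,m_1^3m_2^2(1-m_2)}<1.$$
Hence $B'+n\rho'\le(n+1)\rho'-m_1T_0\le(n+1)T_0$, which proves (17).

If $B\le\rho$, then (16) already gives $T_{\rm Lad}\le T$. Otherwise choose $\theta\in[0,1]$ with
$$(1-\theta)B+\theta B'=(1-\theta)\rho+\theta\rho'.$$
By (16), (17) and $T_0\le T$, this common value is at most $T$. Mix the two profiles with weights $1-\theta$ and $\theta$. As $B$ is convex and $\rho$ is linear, the mixture shows $T_{\rm Lad}\le T$. Theorem 2 gives the reverse inequality.

### B. Proof of (b)

We always have $T_0\le T\le T_{\rm Lad}$. If $T=T_0$, then (16) and $\rho\ge T_0$ force $\rho=T_0$ and $B\le T_0$. Hence $T_{\rm Lad}=T_0$.

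### C. Proof of (c)

For the upper bound, let $n$ be large, and put $q_t=m_1$ and $\kappa=2m_1-1/n$. Choose $p$ symmetric about $t$ with
$$\sum_{|s-t|\ge b}p_s=\big[1-m_1-(2b-1)\kappa\big]^+\qquad(b\ge1).$$
Then $p_s\le\kappa$ for all $s$, the support has bounded width, and $\sum_sp_s(s-t)^2=V(m_1)+O(1/n)$. By (11),
$$\rho=T_0+\frac{V(m_1)}{m_2^3n^2}+O(n^{-3}),\qquad\bar r=T_0+O(n^{-2}).$$
Since $T_0$ tends to a positive limit, (3) gives $B\le(1-1/n)\bar r\le T_0$ for large $n$. Theorem 2 then yields $T\le\rho$.

For the lower bound, use the notation of Appendix B. The upper bound shows that $\eta=O(1/n)$, while $v=\Theta(n)$. For each fixed $b$, (15) therefore gives
$$\Pr(|S-t|\ge b)\ge\big[1-(4b-1)m_1\big]^+-O(1/n).$$
With $b_0=\lceil1/m_1\rceil$,
$$\begin{aligned}
\sigma^2&\ge\frac{t+1}{t+1+b_0}\,\mathbb E\min\{(S-t)^2,b_0^2\}\\
&=\frac{t+1}{t+1+b_0}\sum_{b=1}^{b_0}(2b-1)\Pr(|S-t|\ge b)\ \ge\ V(m_1)-O(1/n).
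\end{aligned}$$
Finally,
$$T-T_0\ge\rho-T_0=\frac{(n+1)\sigma^2}{(t+1)^3}\ge\frac{V(m_1)}{m_2^3n^2}-O(n^{-3}).$$
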